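\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Efficiency from Double Robustness:\\ A Short Proof for Triple Difference Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The triple difference design uses a reference domain to correct a difference-in-differences comparison. Akbari, Kiyavash and Ghassami showed that its treatment effect has doubly robust, asymptotically normal and efficient estimators, both for panel data and for repeated cross-sections with or without compositional changes. We give one short proof for all three settings, keeping their estimators and their moment and rate conditions. The idea is to evaluate the estimating function at the outcome regression of one law and the propensity ratio of another. The result is unbiased under both laws, so it expresses the difference between the two parameter values exactly. The efficient influence function follows without differentiating a nuisance function or bounding a second-order remainder. The same bias formula gives consistency and asymptotic normality.
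\end{abstract}

\section{Introduction}

A triple difference study compares eligible with ineligible units, before and after a policy, in a domain that adopted the policy and in one that did not \citep{gruber,olden}. \citet{akg}, henceforth AKG, constructed cross-fitted estimators of the average treatment effect on the treated (ATT) for three sampling schemes. Their main theorem says that, under a product condition on the nuisance errors, each estimator is $\sqrt n$-consistent and asymptotically normal (CAN), with variance equal to the semiparametric efficiency bound.

In the September 2025 version, whose numbering we use, normality is Theorems 6, 8 and 10, and efficiency comes from Theorems 5, 7 and 9. Double robustness is proved separately in Propositions 1--3. We derive all nine statements from one conditional expectation.

The main simplification concerns efficiency. AKG factor the likelihood, differentiate each factor, and reassemble the conditional scores. We use double robustness twice instead. Let $\eta(\mu,r)$ be the estimating function, with regression $\mu$ and propensity ratio $r$, and let $S$ indicate the target population. For two laws $P$ and $Q$, the function $\eta(\mu^Q,r^P)$ has a correct nuisance under each. The two values of the parameter $\psi$ therefore satisfy
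\[
Q[S]\,(\psi^Q-\psi^P)=(Q-P)\big[\eta(\mu^Q,r^P)-S\psi^P\big].
\]
Along $dQ=(1+\eps h)\,dP$, the measure $Q-P$ already supplies the factor $\eps$. Finding the derivative of $\psi$ then takes only continuity of the regression, and the ratio stays fixed.

For normality we use the usual cross-fitting argument, for which we claim no novelty. A common notation lets us run it once, with a two-term expansion. The weaker rate condition that AKG obtain without compositional changes follows by adding the bias terms in pairs.

\paragraph{Related literature.}
Doubly robust difference-in-differences estimators and their efficiency bounds were studied by \citet{sz} and, under compositional changes, by \citet{sx}. \citet{os} write a triple difference estimator as a signed sum of comparisons with the treated cell, as we do. The product form of the bias in Lemma~\ref{lem:bias} is well known \citep{rltv,rsr}. Conditioning on the training folds is also standard \citep{dml,kennedy}. A particularly simple general version is due to \citet{cns}. It assumes a bounded conditional variance, which AKG do not.

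That doubly robust functions are closely tied to influence functions is an old observation \citep{rr,rltv}; see also \citet{ying}. Several short routes to an influence function are known. Point-mass calculations \citep{hines,kennedy,balkus} produce a candidate, which needs further justification when covariates are continuous. The Riesz representer argument \citep{newey,vlc} differentiates the regression along a submodel. \citet{ckb} deduce pathwise differentiability from Neyman orthogonality, assuming that the parameter and nuisances are differentiable along a dense class of submodels and that the parameter is Hellinger-Lipschitz.

Closest to our route is the von Mises expansion \citep[Section 3.2]{kennedy}. It takes both nuisances from the same law and leaves a remainder involving the changes in both. Taking one from each law removes that remainder. This is an immediate consequence of the known bias formula, but we have not seen it used for this purpose. It also yields the Lipschitz bound with which we pass from linear to general submodels, a device due to \citet[Lemma 2]{lc}. None of these results is used as a black box.

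\paragraph{Organization.}
Section~\ref{sec:setting} puts the three sampling schemes in one notation. Section~\ref{sec:id} states the two identities on which everything rests, and Section~\ref{sec:est} states the results of AKG. The appendices contain the proofs.

\section{Problem Setting}\label{sec:setting}

Let $X$ be the covariates, $G\in\{0,1\}$ the eligibility indicator, and $D\in\{0,1\}$ the indicator of the target domain. Observations are i.i.d.\ with law $P$. We write $P[f]=\int f\,dP$, holding any estimated functions fixed. The $L^q(P)$ norm is $\|\cdot\|_q$, and $\|\cdot\|=\|\cdot\|_2$.

\subsection{Panel Data Setting}
In the setting labelled pd, an observation is $(X,G,D,Y_0,Y_1)$. Units with $GD=1$ are treated between the measurements $Y_0$ and $Y_1$.

\subsection{Repeated Cross-Sections Setting}
Here an observation is $(X,G,D,T,Y)$, where $T\in\{0,1\}$ is the period in which $Y$ is measured. Units with $GDT=1$ are treated. Setting rc,1 leaves the law unrestricted. Setting rc,2 excludes compositional changes: $T$ is independent of $(X,G,D)$, and $p_t=P(T=t)\in(0,1)$ is known.

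\subsection{Comparison Between the Settings}
Each setting has finitely many cells $j$, an outcome $Z$, a target indicator $S$, bounded cell weights $B_j$, and signs $c_j$ with $\sum_jc_j=0$. For $g,d,t\in\{0,1\}$ they are as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $j$ & $Z$ & $S$ & $B_j$ & $c_j$\\
\midrule
pd & $(g,d)$ & $Y_1-Y_0$ & $GD$ & $\mathbf 1\{(G,D)=j\}$ & $(-1)^{g+d+1}$\\
rc,1 & $(g,d,t)$ & $Y$ & $GDT$ & $\mathbf 1\{(G,D,T)=j\}$ & $(-1)^{g+d+t}$\\
rc,2 & $(g,d,t)$ & $Y$ & $GD$ & $\mathbf 1\{(G,D,T)=j\}/p_t$ & $(-1)^{g+d+t}$\\
\bottomrule
\end{tabular}
\end{center}
Put $\pi_j=\E[B_j\mid X]$. The outcome regression $\mu_j(X)$ and the propensity ratio $r_j(X)$, which AKG denote by $\pi_{r,j}$, are defined by
\begin{equation}\label{eq:def}
\E[B_jZ\mid X]=\pi_j\mu_j,\qquad \E[S\mid X]=\pi_jr_j.
\end{equation}
In rc,2, independence gives $\pi_{g,d,t}=P(G=g,D=d\mid X)$. There neither $\pi_j$ nor $r_j$ depends on $t$, and we write $\pi_{g,d}$ and $r_{g,d}$. In every setting $\pi_j\le1$.

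\begin{assumption}[Positivity and second moment]\label{as:pos}
$P[S]>0$, $P[Z^2]<\infty$, and \eqref{eq:def} holds with $0\le r_j\le K$ for a constant $K$.
\end{assumption}

The strict positivity condition of AKG, with lower bound $\epsilon$, gives $P[S]>0$ and $K=1/\epsilon$. Where \eqref{eq:def} leaves the nuisances undetermined, fix any finite versions with $0\le r_j\le K$. Conditioning on $X$ shows that, for every function $f$ of $X$,
\begin{equation}\label{eq:mom}
P[Sf^2]\le K\,P[B_jf^2],\qquad P[B_j\mu_j^2]+P[B_j(Z-\mu_j)^2]=P[B_jZ^2].
\end{equation}

\section{Identification}\label{sec:id}

The functionals $\psi_{\rm pd}$ and $\psi_{\rm rc}$ of AKG both take the form
\begin{equation}\label{eq:psi}
\psi=-\sum_jc_j\,\E[\mu_j\mid S=1]=\sum_jc_j\,\E[Z-\mu_j\mid S=1].
\end{equation}
In rc,2 this uses that $X$ has the same law given $GD=1$ as given $GDT=1$.

We recall why $\psi$ is the ATT. Let $\mu_j^{(0)}$ be the regression computed from untreated potential outcomes. Under consistency and no anticipation, $\mu_j-\mu_j^{(0)}$ is the conditional ATT in the treated cell, whose sign is $-1$, and is zero in the other cells. Parallel difference in trends says that $\sum_jc_j\mu_j^{(0)}=0$. Hence $-\sum_jc_j\mu_j$ is the conditional ATT. Nothing below needs these causal assumptions.

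For trial regressions $u=(u_j(X))_j$ and trial ratios $v=(v_j(X))_j$, the estimating function of AKG is
\[
\eta(u,v)=\sum_jc_j\,(S-v_jB_j)(Z-u_j).
\]

\begin{lemma}[Bias]\label{lem:bias}
Under Assumption~\ref{as:pos}, if $P[B_ju_j^2]$ and $\|v_j\|$ are finite for all $j$, then
\[
P[\eta(u,v)-S\psi]=\sum_jc_j\,P\big[\pi_j(v_j-r_j)(u_j-\mu_j)\big].
\]
\end{lemma}

In rc,2 we take $v_{g,d,t}=v_{g,d}$ for estimation. The two periods then have the same factor $\pi_{g,d}(v_{g,d}-r_{g,d})$ and opposite signs, so the bias equals
\begin{equation}\label{eq:pair}
\sum_{g,d}c_{g,d,1}\,P\Big[\pi_{g,d}(v_{g,d}-r_{g,d})\big\{(u_{g,d,1}-u_{g,d,0})-(\mu_{g,d,1}-\mu_{g,d,0})\big\}\Big].
\end{equation}

Lemma~\ref{lem:bias} itself does not use independence of $T$. It holds for any law $Q$ satisfying Assumption~\ref{as:pos}, with $\mu^Q$, $r^Q$ and $\psi^Q$ defined by \eqref{eq:def} and \eqref{eq:psi} under $Q$. When the law changes, we keep the functions $B_j$ fixed, including the constants $p_t$. These constants do not affect $\mu^Q$ or $\psi^Q$.

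\begin{lemma}[Two laws]\label{lem:two}
Let $P$ and $Q$ satisfy Assumption~\ref{as:pos}. Suppose that, for each $j$ and at each $x$, the pair $(u_j,v_j)$ equals either $(\mu_j^Q,r_j)$ or $(\mu_j,r_j^Q)$. If $(P+Q)[B_ju_j^2]<\infty$ for all $j$, then
\[
Q[S]\,(\psi^Q-\psi)=(Q-P)\big[\eta(u,v)-S\psi\big].
\]
\end{lemma}

\section{Estimation}\label{sec:est}

We start with the efficiency bound. Call a submodel $(Q_\eps)$ through $P$ \emph{regular} if it has a mean-zero score $s\in L^2(P)$, in the sense that
\[
\int\Big(\frac{\sqrt{dQ_\eps}-\sqrt{dP}}{\eps}-\frac s2\sqrt{dP}\Big)^2\longrightarrow0\qquad(\eps\to0),
\]
and Assumption~\ref{as:pos} holds along it with $K$ and $Q_\eps[Z^2]$ bounded. AKG leave such conditions implicit. Some restriction is needed even to differentiate the mean of an unbounded variable.

A function $\phi$ is the \emph{efficient influence function} if $\eps\mapsto\psi^{Q_\eps}$ has derivative $P[s\phi]$ at zero along every regular submodel, and $\phi$ lies in the closed linear span of their scores. The efficiency bound is then $P[\phi^2]$ \citep[Section 25.3]{vdv}.

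\begin{theorem}[Efficient influence function]\label{thm:eif}
Under Assumption~\ref{as:pos}, the efficient influence function of $\psi$ is
\[
\phi=\frac{\eta(\mu,r)-S\psi}{P[S]}.
\]
In pd and rc,1 the model is nonparametric. In rc,2 it is the model in which $T$ is independent of $(X,G,D)$, with the law of $T$ either known or unknown.
\end{theorem}

To estimate $\psi$, split the sample into a fixed number $L\ge2$ of folds of size $m=n/L$. Let $P_m^\ell$ be the empirical law of fold $\ell$, and let $\hat\mu^\ell,\hat r^\ell$ be fitted on the other folds. In rc,2 one fitted ratio $\hat r^\ell_{g,d}$ serves both periods. The three estimators of AKG are
\[
\hat\psi=\frac1L\sum_{\ell=1}^L\hat\psi^\ell,\qquad
\hat\psi^\ell=\frac{P_m^\ell[\eta(\hat\mu^\ell,\hat r^\ell)]}{\max\{1/m,\;P_m^\ell[S]\}}.
\]
The following conditions are imposed on each fold, whose index we omit.

\begin{proposition}[Double robustness]\label{prop:dr}
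Let Assumption~\ref{as:pos} hold. Suppose that $\|\hat\mu_j-u_j\|$ and $\|\hat r_j-v_j\|$ are $o_p(1)$ for some $u_j,v_j\in L^2(P)$, which may depend on the fold. If for each $j$ either $u_j=\mu_j$ or $v_j=r_j$ almost surely, then $\hat\psi\to\psi$ in probability. In rc,2 it suffices that, for each $(g,d)$, either $u_{g,d,1}-u_{g,d,0}=\mu_{g,d,1}-\mu_{g,d,0}$ or $v_{g,d}=r_{g,d}$ almost surely.
\end{proposition}

For inference, write $a_j=\hat r_j-r_j$ and $b_j=\hat\mu_j-\mu_j$. Each of Assumptions 10--12 of AKG implies the following in its own setting, item by item.

\begin{assumption}\label{as:rate}
For every cell $j$:
\begin{enumerate}
\item[(i)] $\|a_j\|$ and $\|b_j\|$ are $o_p(1)$.
\item[(ii)] $\|\hat r_j^2-r_j^2\|$ and $\|\hat\mu_j^2-\mu_j^2\|$ are $o_p(1)$.
\item[(iii)] In pd and rc,1, $\|a_j\|\,\|b_j\|=o_p(n^{-1/2})$. In rc,2, $\|a_{g,d}\|\,\|b_{g,d,1}-b_{g,d,0}\|=o_p(n^{-1/2})$.
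\item[(iv)] $\|\mu_j\|_4$ and $\|Z\|_4$ are finite.
\end{enumerate}
\end{assumption}

\begin{theorem}[CAN]\label{thm:can}
Let $P_n$ be the empirical law of the whole sample. Under Assumptions~\ref{as:pos} and~\ref{as:rate},
\[
\hat\psi-\psi=P_n[\phi]+o_p(n^{-1/2}),\qquad
\sqrt n\,(\hat\psi-\psi)\xrightarrow{D}\mathcal N\big(0,P[\phi^2]\big).
\]
By Theorem~\ref{thm:eif}, the limiting variance is the efficiency bound.
\end{theorem}

The confidence intervals of AKG follow as well. Let $\hat e_\ell$ be any consistent estimator of $1/P[S]$, such as their inverse sample frequency from the training folds, and put
\[
\hat\sigma^2=\frac1L\sum_{\ell=1}^L\hat e_\ell^{\,2}\,P_m^\ell\Big[\big(\eta(\hat\mu^\ell,\hat r^\ell)-S\hat\psi\big)^2\Big].
\]

\begin{corollary}\label{cor:ci}
Under the conditions of Theorem~\ref{thm:can}, $\hat\sigma^2\to P[\phi^2]$ in probability. If $P[\phi^2]>0$, the interval $\hat\psi\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n$, with $z_{1-\alpha/2}$ the standard normal quantile, has limiting coverage $1-\alpha$.
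\end{corollary}

\section{Conclusion}

The asymptotic theory of the three estimators rests on Lemma~\ref{lem:bias}. At the limits of the fitted nuisances it gives double robustness, and at the fitted nuisances themselves it gives normality. Applied under two laws at once, it gives the efficiency bound. The number of cells plays no role, so the argument also applies to ordinary and higher-order difference designs.

\appendix
\begin{center}\Large\bfseries Appendices\end{center}

Appendix~\ref{apx:eif} deduces Theorem~\ref{thm:eif} from the two lemmas. Appendix~\ref{apx:proofs}, which does not depend on it, proves the lemmas and the remaining results.

\section{Efficient Influence Functions}\label{apx:eif}

\begin{proof}[Proof of Theorem~\ref{thm:eif}]
By \eqref{eq:mom} and Lemma~\ref{lem:bias}, $\phi\in L^2(P)$ and $P[\phi]=0$.

\medskip\noindent\emph{Step 1: the derivative.}
Let $h$ be bounded with mean zero, and let $dQ=(1+\eps h)\,dP$ with $|\eps h|\le1/2$. This \emph{tilt} is regular with score $h$, and its ratios are at most $3K$. Since $P\le2Q$, \eqref{eq:mom} under $Q$ allows the choice $(u,v)=(\mu^Q,r)$ in Lemma~\ref{lem:two}. Thus
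\begin{equation}\label{eq:quot}
\frac{\psi^Q-\psi}{\eps}=\frac{P\big[h\,\{\eta(\mu^Q,r)-S\psi\}\big]}{Q[S]}.
\end{equation}
Put $f=\mu_j^Q-\mu_j$. Using \eqref{eq:def} first under $Q$ and then under $P$,
\[
\tfrac12P[B_jf^2]\le Q[B_jf^2]=Q[B_jf\,(Z-\mu_j)]=\eps\,P[hB_jf\,(Z-\mu_j)].
\]
Cauchy--Schwarz gives $P[B_jf^2]\to0$ as $\eps\to0$. By \eqref{eq:mom}, $\eta(\mu^Q,r)\to\eta(\mu,r)$ in $L^2(P)$, so \eqref{eq:quot} tends to $P[h\phi]$.

\medskip\noindent\emph{Step 2: $\phi$ is a limit of scores.}
In pd and rc,1 every tilt is allowed, and bounded mean-zero functions are dense among mean-zero functions in $L^2(P)$. In rc,2 put $W=(X,G,D)$. Since $\sum_jc_j=0$ and $\E[B_j(Z-\mu_j)\mid W,T]=0$, the function
\[
\gamma=\E[\phi\mid W,T]=-\frac{S}{P[S]}\Big(\psi+\sum_jc_j\mu_j\Big)
\]
depends on $W$ alone. Let $\phi_k,\gamma_k$ be the truncations of $\phi,\gamma$ at $\pm k$. Then
\[
h_k=\phi_k-\E[\phi_k\mid W,T]+\gamma_k-P[\gamma_k]
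\]
is bounded, has mean zero, and tends to $\phi$ in $L^2(P)$. Tilting by $h_k$ multiplies the law of $(W,T)$ by a function of $W$. This preserves both independence and the law of $T$, so $h_k$ is a score in the model.

\medskip
These two steps finish the proof if efficiency is defined through tilts, as is often done. The last step covers all regular submodels.

\medskip\noindent\emph{Step 3: other submodels.}
Let $Q=Q_\eps$ be regular with score $s$, and let $dR=(1+\eps h)\,dP$ be a tilt. For each $j$, compare the densities of the measures $A\mapsto Q[B_j\mathbf 1_A(X)]$ and $A\mapsto R[B_j\mathbf 1_A(X)]$ with respect to their sum. At each $x$, take $u_j$ from the law with the larger density (from $Q$ in a tie), and $v_j$ from the other law. The sum of two densities is at most twice the larger, so \eqref{eq:mom} gives
\[
(Q+R)[B_ju_j^2]\le2\,(Q+R)[B_jZ^2].
\]
The $v_j$ are bounded. Hence, by \eqref{eq:mom} under both laws, $F=\eta(u,v)-S\psi^R$ satisfies $(Q+R)[F^2]\le C$ for small $\eps$, with $C$ independent of $h$ and $\eps$. Lemma~\ref{lem:two} for the pair $R,Q$ and Cauchy--Schwarz give
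\[
Q[S]\,|\psi^Q-\psi^R|=|(Q-R)[F]|
\le\Big\{2C\int\big(\sqrt{dQ}-\sqrt{dR}\big)^2\Big\}^{1/2}
=\sqrt{C/2}\;|\eps|\,\|s-h\|+o(\eps).
\]
Divide by $|\eps|$, note that $Q[S]\to P[S]>0$, and apply Step 1 to $R$. Letting $h\to s$ in $L^2(P)$ then shows that $(\psi^Q-\psi)/\eps\to P[s\phi]$.
\end{proof}

\section{Omitted Proofs}\label{apx:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
All terms are integrable by \eqref{eq:mom} and Cauchy--Schwarz. By \eqref{eq:def},
\[
\E[(S-v_jB_j)(Z-u_j)\mid X]=\E[S(Z-\mu_j)\mid X]+\pi_jr_j(\mu_j-u_j)-\pi_jv_j(\mu_j-u_j).
\]
Multiply by $c_j$, sum over $j$, take expectations, and use \eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Under either law, one factor of each product in Lemma~\ref{lem:bias} vanishes at every $x$. Hence $P[\eta(u,v)]=P[S]\psi$ and $Q[\eta(u,v)]=Q[S]\psi^Q$. Substituting these on the right-hand side gives the claim.
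\end{proof}

For the remaining proofs, fix a fold, omit its index, and let $\mathcal F$ be the $\sigma$-field of its training data and fitted functions. The norms below are finite on an $\mathcal F$-measurable event of probability tending to one, on which we work. For $\xi_n\ge0$,
\begin{equation}\label{eq:markov}
\E[\xi_n\mid\mathcal F]=o_p(1)\quad\Longrightarrow\quad\xi_n=o_p(1),
\end{equation}
because $\Pr(\xi_n>\delta)\le\E\big[\min\{1,\E[\xi_n\mid\mathcal F]/\delta\}\big]\to0$ for each $\delta>0$.

\begin{proof}[Proof of Proposition~\ref{prop:dr}]
Each summand of $\eta(\hat\mu,\hat r)$ is a product of two factors that converge in $L^2(P)$, in probability. Hence $\|\eta(\hat\mu,\hat r)-\eta(u,v)\|_1=o_p(1)$. By \eqref{eq:markov} and the law of large numbers, $P_m[\eta(\hat\mu,\hat r)]\to P[\eta(u,v)]$ in probability. This limit is $P[S]\psi$ by Lemma~\ref{lem:bias}, or by \eqref{eq:pair} in rc,2. The denominator of $\hat\psi^\ell$ tends to $P[S]$, so every $\hat\psi^\ell$ is consistent.
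\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:can}]
Changing one factor at a time gives
\[
\Delta:=\eta(\hat\mu,\hat r)-\eta(\mu,r)=-\sum_jc_j\big\{a_jB_j(Z-\hat\mu_j)+(S-r_jB_j)\,b_j\big\}.
\]
Since $a_j^2=(\hat r_j^2-r_j^2)-2r_ja_j$, conditions (i) and (ii) give $\|a_j\|_4=o_p(1)$. Conditions (ii) and (iv) give $\|Z-\hat\mu_j\|_4=O_p(1)$. As $B_j$ and $r_j$ are bounded, H\"older's inequality and (i) yield $\|\Delta\|=o_p(1)$.

By Lemma~\ref{lem:bias}, $P[\Delta]=\sum_jc_jP[\pi_ja_jb_j]$. This is $o_p(n^{-1/2})$ by Cauchy--Schwarz and (iii), using the form \eqref{eq:pair} in rc,2. Given $\mathcal F$, the fold is i.i.d.\ with law $P$, so
\[
\E\big[m\,(P_m[\Delta])^2\mid\mathcal F\big]\le\|\Delta\|^2+m\,(P[\Delta])^2=o_p(1).
\]
By \eqref{eq:markov}, $P_m[\Delta]=o_p(n^{-1/2})$.

Finally, $P_m[S]\to P[S]>0$ in probability, and $P_m[\phi]=O_p(n^{-1/2})$ because $\phi$ has mean zero and finite variance by Lemma~\ref{lem:bias} and \eqref{eq:mom}. With probability tending to one the denominator of $\hat\psi^\ell$ is $P_m[S]$, and then
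\[
\hat\psi^\ell-\psi=\frac{P[S]\,P_m[\phi]+P_m[\Delta]}{P_m[S]}=P_m[\phi]+o_p(n^{-1/2}).
\]
Average over the $L$ folds and apply the central limit theorem to $P_n[\phi]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
We have $\eta(\hat\mu,\hat r)-S\hat\psi=P[S]\,\phi+\Delta-S(\hat\psi-\psi)$. The last two terms have $L^2(P_m)$ norm $o_p(1)$, by \eqref{eq:markov} with $\|\Delta\|=o_p(1)$ and by consistency of $\hat\psi$. Also $P_m[\phi^2]\to P[\phi^2]$ in probability. The triangle inequality gives consistency of $\hat\sigma^2$, and Slutsky's theorem gives the coverage.
\end{proof}

\end{document}
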